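# Repairing Once and for All: The Price of Making Every Classifier Fair with One Preprocessor

Claude

*Autonomous unpublished manuscript*

## Abstract

A preprocessor that equalizes the distribution of inputs across groups makes every downstream model fair. It also discards information that a model could have used had it been retrained under the fairness constraint. In this paper, we determine how large this loss can be.

We consider any criterion that compares $r$ pairs of input distributions, such as statistical parity or equalized odds. We construct one preprocessor that makes all classifiers exactly fair, and under which every classifier that was already fair keeps a $1/(r+1)$ fraction of its advantage over chance. This constant is optimal. We then show that if binary classifiers may be refit on the preprocessed data, with no fairness constraint, the optimal fraction rises to $\Theta(1/\sqrt r)$. For classifiers with $q$ decisions it is $1/\sqrt{r\min\{q,r\}}$, up to logarithmic factors. These guarantees hold for every population, every prediction task and every individual, and they do not depend on the number of features.

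## 1 Introduction

The disparate impact of a classifier can be removed by *retraining* it under a fairness constraint, or by *repairing* its inputs. Wang, Ustun and Calmon (2019) developed the second approach for black-box models. They search for a counterfactual distribution of inputs under which a given classifier is fair, and then transport the data to it. Their preprocessor is built for one classifier. Two common situations call for more:

- The same people are scored by many models, some of which have not yet been purchased or trained.
- The party that holds the data answers for the resulting disparities, but does not control the models.

Here one wants a single preprocessor after which *every* classifier is fair, which is also the goal of fair representation learning (Zemel et al., 2013; Madras et al., 2018). Erasing the inputs achieves this. The question is how much can be kept, compared with retraining a fair model separately for each task.

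In this paper, we show that the worst-case answer is governed by the number $r$ of comparisons in the fairness criterion. It does not depend on the size of the input space or on the number of tasks.

**Contributions.** Our results are as follows.

1. We give a preprocessor that makes every black-box classifier exactly fair. Each classifier that was already fair keeps a $1/(r+1)$ fraction of its advantage over chance, and no larger constant can be guaranteed.

2. We give a preprocessor from whose output every fair binary classifier can be recovered with an $\Omega(1/\sqrt r)$ fraction of its advantage. This order is optimal.

3. We extend the result to $q$ decisions, up to logarithmic factors, and to any tolerance $\delta$ for disparity.

4. We show that the loss occurs under equalized odds with two groups and $k$ outcomes. Fair retraining can be 99% accurate on every task in a family, while every fair preprocessor limits the average accuracy to $51\%+O(1/\sqrt k)$.

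**Use Cases.** The results describe what can be promised when:

- a hospital passes patient records to several vendor models and requires equal error rates from all of them;
- a credit bureau releases records to lenders whose objectives it does not know;
- a regulator requires parity on a list of overlapping subgroups.

**Related Work.** Preprocessing methods include those of Feldman et al. (2015) and Calmon et al. (2017). When the task is known, one can tailor the preprocessor to it (Sohn et al., 2026) or compute the optimal fair classifier directly (Xian and Zhao, 2024).

The closest work concerns unknown uses of the data. McNamara et al. (2019) call the resulting loss the *cost of mistrust*, and bound it for a given representation through its reconstruction error. Lechner et al. (2021) show that one representation cannot in general be both fair and perfectly accurate for two tasks. Strack and Yang (2024) characterize the signals that are independent of a protected attribute. To our knowledge, no earlier result gives a guarantee for all populations and all tasks together with a matching impossibility bound.

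Under equalized odds, a fair preprocessor is a common garbling of two experiments in the sense of Blackwell (1953). A most informative common garbling exists for two outcomes, but not in general (Bertschinger and Rauh, 2014). Our results supply an approximate one.

The rate $\sqrt r$ recalls the theorem of Kadec and Snobar (1971), by which every $r$-dimensional subspace is the range of a projection of norm at most $\sqrt r$. Here the operator must also be a Markov kernel, and this positivity is the main difficulty. Noise thresholds of a similar form arise for incompatible measurements (Bluhm et al., 2022). We use the $\ell_1$ sparsifiers of Reis and Rothvoss (2026), and our impossibility proof adapts the majority argument for random access codes (see Ambainis et al., 2008).

## 2 Framework

In this section, we define fair preprocessors and the price of using them.

**Preliminaries.** The input $X$ takes values in a finite set $\mathcal X$. It contains everything that is observed at prediction time, and may or may not include the sensitive attribute $S$. The true outcome is $Y$.

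A *preprocessor* is a Markov kernel $T$ from $\mathcal X$ to some output space. A *classifier* with $q\ge2$ decisions is a Markov kernel $h$ from $\mathcal X$ to $[q]$, and $h_\ell(x)$ is the probability of decision $\ell$ at input $x$. For a kernel $A$ and a signed measure $P$, we write $AP$ for the image of $P$. The Euclidean norm is $|\cdot|$.

**Fairness Criteria.** A *criterion* is a list of $r\ge1$ pairs $(P_j,P_j')$ of distributions on $\mathcal X$. Table 1 gives examples. Conditioning on $Y$ always refers to the individual's true outcome, which preprocessing does not change.

| Criterion | Pairs | $r$ |
|---|---|---|
| Statistical parity, $m$ groups | $P_{X\mid S=s}$ and $P_{X\mid S=0}$ | $m-1$ |
| Equal false negative rates | $P_{X\mid Y=1,S=1}$ and $P_{X\mid Y=1,S=0}$ | $1$ |
| Equalized odds, $m$ groups, $k$ outcomes | $P_{X\mid Y=y,S=s}$ and $P_{X\mid Y=y,S=0}$ | $k(m-1)$ |
| Parity on subgroups $A_1,\dots,A_r$ | $P_{X\mid A_j}$ and $P_X$ | $r$ |

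*Table 1. Common criteria and the number of comparisons they make.*

**Definition 1.** For $\delta\in[0,1]$, a kernel $A$ is *$\delta$-fair* if $\mathrm{TV}(AP_j,AP_j')\le\delta$ for all $j$. It is *fair* if it is $0$-fair.

A preprocessor is $\delta$-fair exactly when every classifier applied to its output is $\delta$-fair.

**Definition 2.** A preprocessor $T$ *retains* a classifier $h$ *at level $c$* if there are a classifier $b$ on the output of $T$, a number $c'\in[c,1]$ and a distribution $\nu$ such that
$$
(b\circ T)(\cdot\mid x)=c'\,h(\cdot\mid x)+(1-c')\,\nu\qquad\text{for every }x\in\mathcal X. \tag{1}
$$
It does so *without refitting* if $T$ maps $\mathcal X$ to $\mathcal X$ and $b=h$.

In distribution, each individual receives the decision of $h$ with probability $c'$, and otherwise a random decision that is the same lottery for everyone. For any outcome with $q$ classes, the margin of balanced accuracy over $1/q$ is therefore multiplied by $c'$. If $T$ retains all fair classifiers, it retains the result of fair retraining for every task.

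**Example 1.** Let $X=(S,U)$ consist of two independent uniform bits, and require statistical parity. The classifiers $U$ and $U\oplus S$ are both fair. A preprocessor that retained both at level $1$ would reveal $S$. Level $1/2$ is achievable. Output a pair $(U_0,U_1)$ in which $U_S=U$ and the other entry is a fresh bit. To apply $h$, choose $s$ uniformly and return $h(s,U_s)$.

This construction relies on the compared distributions having disjoint supports. In general they overlap, and the preprocessor cannot tell which of them an individual came from.

**The Price of Repair.** Let $c(r,q,\delta)$ be the supremum of the levels $c$ with the following property. Every criterion with $r$ pairs, on every finite $\mathcal X$, has a $\delta$-fair preprocessor that retains all $\delta$-fair classifiers with $q$ decisions at level $c$. Throughout, $L=\lceil\ln(er)\rceil$.

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

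*(a) Every criterion with $r$ pairs has a fair preprocessor that retains all fair classifiers at level $1/(r+1)$ without refitting. No larger level can be guaranteed without refitting, even for binary classifiers. Moreover, $\inf_q c(r,q,0)=1/(r+1)$.*

*(b) For binary classifiers,*
$$
\max\Big\{\delta,\ \frac1{C\sqrt r}\Big\}\ \le\ c(r,2,\delta)\ \le\ 2\delta+\frac1{\sqrt{r+1}}.
$$

*(c) For $q$ decisions, with $\bar q=\min\{q,r\}$,*
$$
\max\Big\{\delta,\ \frac1{60\sqrt{r\bar qL}}\Big\}\ \le\ c(r,q,\delta)\ \le\ 2\delta+\frac{5L}{\sqrt{r\bar q}}.
$$

Proofs that do not appear in the text are in Appendix A.

## 3 Methodology

In this section, we construct the preprocessors that are used with refitting. We first describe fair preprocessors as random reweightings of the population. Next, we give an explicit construction based on voting. Lastly, we remove its logarithmic loss for binary decisions.

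### 3.1 Preprocessors as Random Reweightings

Let $\mu_j=P_j-P_j'$ and $\mu(x)=(\mu_1(x),\dots,\mu_r(x))$. For $f:\mathcal X\to\mathbb R$, define
$$
\mu[f]=\sum_x f(x)\mu(x)\in\mathbb R^r,\qquad V=\{f:\mu[f]=0\}.
$$
The subspace $V$ contains the constants. A classifier $h$ is fair exactly when every $h_\ell$ lies in $V$.

**Lemma 1.** *Let $Z$ have law $\lambda$, and let $G=G_Z$ be a random element of $V$ with $G\ge0$ and $\mathbb EG\le M$ pointwise. Then*
$$
T(dz\mid x)=\frac{G_z(x)+M-\mathbb EG(x)}{M}\,\lambda(dz)
$$
*is a fair preprocessor. If $\beta$ is bounded and $\mathbb E\beta(Z)=0$, then*
$$
\int\beta(z)\,T(dz\mid x)=\frac1M\,\mathbb E[\beta(Z)G(x)].
$$

Indeed, the density is nonnegative and has mean one. As a function of $x$ it lies in $V$, so $T\mu_j=0$ for each $j$.

In both constructions below, $G$ is the sum of an odd part and an even part under a sign flip that preserves $\lambda$. The odd part carries the information, and the even part keeps $G$ nonnegative. An odd statistic $\beta$ sees only the odd part.

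### 3.2 Hiding the Input among Votes

In this subsection we assume that the $\mu_j$ are linearly independent, since dropping redundant ones only improves the bound. We also assume that $\mu(x)\ne0$ for all $x$, since an input with $\mu(x)=0$ can be released unchanged.

A theorem of Lewis (1978) states that, after an invertible linear change of coordinates in $\mathbb R^r$, we can write $\mu(x)=\pi(x)u(x)$, where $\pi$ is a probability distribution and
$$
|u(x)|=1,\qquad \sum_x\pi(x)u(x)u(x)^\top=I/r. \tag{2}
$$
The change of coordinates does not affect $V$.

Let $n=rL$. Under $\lambda$, the output $Z$ consists of independent records $x_1,\dots,x_n\sim\pi$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. For $\eta\in\{\pm1\}^n$, put
$$
D_\eta(x)=\frac1n\sum_i\eta_i\frac{\mathbb 1\{x_i=x\}}{\pi(x)},\qquad
F_\eta(x)=\frac1L\sum_i\eta_i\langle u(x_i),u(x)\rangle .
$$
Writing $\mathbf 1$ for the all-ones vector, define
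$$
g=(|F_{\mathbf 1}|-2)_++(|F_\varepsilon|-2)_+,\qquad
\tilde g(x)=r\langle\mu[g],u(x)\rangle,\qquad
\gamma=r\sum_x\pi(x)g(x),
$$
$$
G=(D_\varepsilon-F_\varepsilon)+(D_{\mathbf 1}-F_{\mathbf 1})+(g-\tilde g)+\gamma+4. \tag{3}
$$

The term $D_\varepsilon+D_{\mathbf 1}$ plants the true input, with a positive sign, at a random position in a list of decoys. The remaining terms cancel the disparity that this would cause. A classifier is recovered by letting the list vote, as in Algorithm 1.

> **Algorithm 1: Recovering a classifier from a signed list.**
>
> **Input:** a fair classifier $h$, the list $(x_i,\varepsilon_i)_{i\le n}$, and positive weights $\theta_1,\dots,\theta_q$.
>
> 1. Draw $\ell_i\sim h(\cdot\mid x_i)$ independently for each $i$.
> 2. Draw a candidate decision $\ell$ with probability proportional to $\theta_\ell$.
> 3. Compute $s_\ell=\operatorname{sign}\big(\sum_i\varepsilon_i\mathbb 1\{\ell_i=\ell\}\big)$, with $\operatorname{sign}0=0$.
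> 4. With probability $(1+s_\ell)/2$, return $\ell$. Otherwise return a uniformly random decision.

**Proposition 1.** *The function $G$ in (3) satisfies the conditions of Lemma 1 with $M=7$. For each fair classifier with $q$ decisions, there are weights with which Algorithm 1 retains it at level*
$$
\frac1{42\sqrt{q(q+rL)}}.
$$

### 3.3 Removing the Logarithm

Independent sampling can require on the order of $r\log r$ records before all $r$ comparisons are nearly balanced. We replace it by a weighted sample of size $O(r)$.

**Lemma 2** (Reis and Rothvoss, 2026). *There is an absolute constant $C_0$ such that, for any finite family of vectors $v_i\in\mathbb R^d$, there are weights $w_i\ge0$, at most $C_0d$ of them nonzero, with*
$$
\tfrac12\sum_i|\langle y,v_i\rangle|\le\sum_iw_i|\langle y,v_i\rangle|\le2\sum_i|\langle y,v_i\rangle|\qquad\text{for all }y.
$$

This improves the $O(d\log d)$ bound of Talagrand (1990). Appendix A.5 contains a complete proof.

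We need a version that represents every individual without bias. For $w\ge0$, let
$$
K_w=\{\mu[wf]:\|f\|_\infty\le1\},\qquad K=K_1 .
$$
The support function of $K_w$ is $y\mapsto\sum_xw(x)|\langle y,\mu(x)\rangle|$.

**Lemma 3.** *There is a random function $W\ge0$ on $\mathcal X$, taking finitely many values, with $\mathbb EW=1$. It always has at most $C_0(r+2)$ nonzero entries and satisfies $\frac16K\subseteq K_W\subseteq6K$.*

On the sampled records, we replace independent signs by a random vector that obeys the fairness constraints exactly.

**Lemma 4.** *For every subspace $\mathcal M\subseteq\mathbb R^N$, there is a symmetric random vector $U\in\mathcal M\cap[-1,1]^N$ with the following property. Each $v\in\mathcal M$ equals $\mathbb E[\beta(U)U]$ for some odd function $\beta$ with $|\beta|\le16\pi|v|$.*

A bounded function on $O(r)$ records has Euclidean norm $O(\sqrt r)$, which explains the rate. One obstacle remains, because a fair classifier is not exactly fair on a sample. We cancel its disparity on a second, independent sample. The correction is linear in a quantity of mean zero, so it introduces no bias.

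**Proposition 2.** *Every criterion with $r$ pairs has a fair preprocessor that retains all fair binary classifiers at level $1/(C\sqrt r)$.*

## 4 Model Repair

In this section, we treat models that cannot be refit, and criteria that allow some disparity.

**Preprocessor.** Let $E\subseteq\ell_1(\mathcal X)$ be the span of $\mu_1,\dots,\mu_r$, and let $d\le r$ be its dimension. Auerbach's lemma and the Hahn–Banach theorem give a basis $e_1,\dots,e_d$ of $E$ and functions $\varphi_1,\dots,\varphi_d$ with
$$
\|e_i\|_1=1,\qquad\|\varphi_i\|_\infty=1,\qquad\sum_xe_i(x)\varphi_j(x)=\mathbb 1\{i=j\}.
$$
Define a kernel from $\mathcal X$ to itself by
$$
T(z\mid x)=\frac1{d+1}\Big(\mathbb 1\{z=x\}+\sum_{i=1}^d\big(|e_i(z)|-\varphi_i(x)e_i(z)\big)\Big). \tag{4}
$$

With probability $1/(d+1)$, this preprocessor keeps the input. Otherwise it picks $i$ uniformly and samples from one of two counterfactual distributions, $2e_i^+$ or $2e_i^-$. The score $\varphi_i(x)$ sets the odds between them.

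**Proposition 3.** *The kernel (4) is fair, and it retains every fair classifier at level $1/(r+1)$ without refitting.*

**Tolerance.** The guarantees with refitting do not rely on exact parity. A tolerance can be encoded by adding two fictitious inputs for each comparison.

**Proposition 4.** $c(r,q,\delta)\ge\max\{\delta,\ c(r,q,0)\}$.

**Combining Preprocessors.** None of our preprocessors depends on $q$ or on the classifier. Choosing one at random, and reporting the choice, gives a single preprocessor that attains all the lower bounds in Theorem 1(b) and (c) up to a constant factor.

## 5 Limits of Repair

In this section, we show that the guarantees above cannot be substantially improved.

**Setup.** Let $X=(J,U)$ be uniform on $[m]\times\mathbb Z_q$. Each $\tau\in\mathbb Z_q^m$ defines a task, which is to predict
$$
h^\tau(j,u)=u+\tau_j .
$$
Each $h^\tau$ satisfies statistical parity with respect to $J$. Let $B_{m,q}$ be the expected maximum load when $m$ balls are thrown independently and uniformly into $q$ bins.

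**Proposition 5.** *Let $Z$ be the output of a preprocessor. Suppose that the laws of $Z$ given $J=j$ are all within total variation distance $\delta$ of one distribution. Then, for uniformly random $\tau$,*
$$
\mathbb E_\tau\ \sup_b\ \Pr\big(b(Z)=h^\tau(X)\big)\le B_{m,q}/m+\delta .
$$

With $m=r+1$, this gives the upper bounds on $c(r,q,\delta)$ in Theorem 1. The same obstruction appears with only two groups, for tasks that depend only on the true outcome.

**Theorem 2.** *Let $m\ge2$ and $\eta\in(0,1)$. There are a population with two groups and $3m$ outcomes, and a family of binary functions of the outcome, with the following properties.*

1. *Each function is predicted with accuracy $1-\eta/2$ by a classifier that satisfies equalized odds exactly.*
2. *After any preprocessor that satisfies equalized odds within $\delta$, the best achievable accuracy, averaged over the family, is at most*
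$$
\frac12+\frac1{2\sqrt m}+2\delta+\frac\eta2 .
$$

**Discussion.** Take $m=100$ and $\eta=0.02$. Fair retraining reaches 99% on every task, while no exactly fair preprocessor supports an average above 56%. The gap concerns the information in the preprocessed data, so more training data or larger downstream models cannot close it.

Theorem 1 also separates two things that retraining provides. Fitting a new binary model to the preprocessed data reduces the loss factor from $r+1$ to order $\sqrt r$. The remaining factor is the price of enforcing fairness on the data instead of on each model.

## 6 Conclusion

We have determined the worst-case price of making all classifiers fair with one preprocessor. It is exactly $r+1$ for unmodified black boxes, and of order $\sqrt r$ for binary classifiers that are refit without constraints. In both cases, statistical parity across $r+1$ groups is the hardest criterion with $r$ comparisons, up to a constant factor.

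**Limitations.** We assume that the compared distributions are known, and we do not study their estimation. Our preprocessors are randomized and may alter the inputs of every group, whereas Wang, Ustun and Calmon alter only one. Criteria that condition on the decision, such as equal false discovery rates, are not covered. The constant $C$ is large, and a logarithmic gap remains in Theorem 1(c). Finally, the results concern the worst case, and a particular population or family of tasks may allow a much smaller loss.

## A Omitted Proofs

### A.1 Proof of Proposition 1

**Fairness and positivity.** By (2),
$$
\mu[D_\eta]=\frac1n\sum_i\eta_iu(x_i)=\mu[F_\eta],\qquad\mu[\tilde g]=\mu[g].
$$
Hence $G\in V$. We also have $D_\varepsilon+D_{\mathbf 1}\ge0$, $|F_\varepsilon|+|F_{\mathbf 1}|\le4+g$ and $|\tilde g|\le\gamma$. Hence $G\ge0$.

**The mean of $G$.** Fix $x$, and let $\eta$ be $\mathbf 1$ or $\varepsilon$. Then $\Sigma=LF_\eta(x)$ is a sum of $n$ independent terms bounded by $1$. Each term has mean zero because $\mu[1]=0$, and variance $1/r$ by (2). Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{\pm\Sigma}\le e^{n/r}=e^L$. The inequality $s_+\le e^{s-1}$ now gives
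$$
\mathbb E(|F_\eta(x)|-2)_+=\frac1L\,\mathbb E(|\Sigma|-2L)_+\le2e^{-L-1}\le\frac2{e^2r}.
$$
Thus $\mathbb Eg(x)\le4/(e^2r)$ and $\mathbb E\gamma\le4/e^2$. We have $\mathbb ED_{\mathbf 1}=1$, while $D_\varepsilon$, $F_\varepsilon$ and $F_{\mathbf 1}$ have mean zero. Therefore $\mathbb EG(x)\le5+12/e^2<7$.

**The votes.** Let $h$ be fair, and put $p_\ell=\sum_x\pi(x)h_\ell(x)$. Expectations below are under $\lambda$ and the draws in step 1 of Algorithm 1.

The vote $s_\ell$ is odd in $\varepsilon$. Every term of (3) is even in $\varepsilon$, except for
$$
D_\varepsilon-F_\varepsilon=\frac1n\sum_i\varepsilon_i\,\xi_{x_i},\qquad
\xi_{x'}(x)=\frac{\mathbb 1\{x'=x\}}{\pi(x)}-r\langle u(x'),u(x)\rangle .
$$
Let $\Sigma'=\sum_{i\ge2}\varepsilon_i\mathbb 1\{\ell_i=\ell\}$. By independence, $\mathbb E[s_\ell\varepsilon_i\mid x_i]=\kappa_\ell h_\ell(x_i)$, where
$$
\kappa_\ell=\tfrac12\,\mathbb E\big[\operatorname{sign}(\Sigma'+1)-\operatorname{sign}(\Sigma'-1)\big]\ge\tfrac12\Pr(|\Sigma'|\le1).
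$$
A sum of $N$ uniform signs lies in $[-1,1]$ with probability at least $1/\sqrt{2(N+1)}$. The expected number of nonzero terms in $\Sigma'$ is at most $np_\ell$. Jensen's inequality therefore gives $\kappa_\ell\ge1/(3\sqrt{1+np_\ell})$.

Since $h$ is fair,
$$
\mathbb E[h_\ell(x_i)\xi_{x_i}(x)]=h_\ell(x)-r\langle\mu[h_\ell],u(x)\rangle=h_\ell(x).
$$
By Lemma 1, the mean of $s_\ell$ on input $x$ is $\kappa_\ell h_\ell(x)/7$.

**The decision.** Take $\theta_\ell=1/\kappa_\ell$ and $\Theta=\sum_\ell\theta_\ell\ge1$. Cauchy–Schwarz gives $\Theta\le3\sqrt{q(q+n)}$. Because $\sum_\ell h_\ell(x)=1$, Algorithm 1 returns $\ell$ on input $x$ with probability
$$
\frac{h_\ell(x)}{14\Theta}+\frac{\theta_\ell}{2\Theta}+\frac1q\Big(\frac12-\frac1{14\Theta}\Big).
$$
The last two terms are nonnegative and do not depend on $x$. This is (1) with $c'=1/(14\Theta)$. ∎

### A.2 Proof of Lemma 3

Let $\mathcal W$ be the set of $w\ge0$ with at most $C_0(r+2)$ nonzero entries and $\frac12K\subseteq K_w\subseteq2K$. We claim that the convex hull of $\mathcal W$ meets the open box $(\frac13,3)^{\mathcal X}$.

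If it does not, separation gives $p\ne0$ such that
$$
\langle p,w\rangle\ge3\|p^+\|_1-\tfrac13\|p^-\|_1\qquad\text{for all }w\in\mathcal W.
$$
Apply Lemma 2 to the vectors $(\mu(x),p^+(x),p^-(x))\in\mathbb R^{r+2}$. Testing on the first $r$ coordinates shows that the resulting $w$ lies in $\mathcal W$. Testing on each of the last two gives
$$
\langle p,w\rangle\le2\|p^+\|_1-\tfrac12\|p^-\|_1,
$$
which is a contradiction.

So there is a random $w\in\mathcal W$, taking finitely many values, with $\frac13<\mathbb Ew<3$ pointwise. Put $W(x)=w(x)/\mathbb Ew(x)$. Then $w/3\le W\le3w$, which gives the stated inclusions. ∎

### A.3 Proof of Lemma 4

Let $\zeta$ have density $\psi^2$, where $\psi(y)=\prod_i\cos(\pi y_i/2)$ on $[-1,1]^N$ and $\psi=0$ elsewhere. This density is a standard choice for its stability under shifts (see, e.g., Alon and Klartag, 2009).

The partial derivatives of $\psi$ are orthogonal in $L_2$, and each has norm $\pi/2$. Hence
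$$
\mathrm{TV}(\zeta,\zeta+s)\le\|\psi-\psi(\cdot-s)\|_2\le\frac\pi2|s|. \tag{5}
$$

Let $\rho(y)$ be the point of least Euclidean norm in $(y+\mathcal M)\cap[-1,1]^N$, with $\rho(y)=0$ if this set is empty. The map $\rho$ is odd and is invariant under translation by $\mathcal M$. Thus $U=(\zeta-\rho(\zeta))/2$ is symmetric and lies in $\mathcal M\cap[-1,1]^N$.

Fix a unit vector $v\in\mathcal M$, and let $A=\langle v,U\rangle$. Replacing $\zeta$ by $\zeta+v/\pi$ increases $A$ by exactly $1/(2\pi)$. By (5), the events
$$
\Big\{|A|<\frac1{4\pi}\Big\}\qquad\text{and}\qquad\Big\{\Big|A+\frac1{2\pi}\Big|<\frac1{4\pi}\Big\}
$$
have probabilities that differ by at most $1/2$. They are disjoint, so the first has probability at most $3/4$. It follows that $\mathbb E|\langle v,U\rangle|\ge1/(16\pi)$.

The set $\{\mathbb E[\beta(U)U]:|\beta|\le1\}$ is a compact convex subset of $\mathcal M$ with support function $v\mapsto\mathbb E|\langle v,U\rangle|$. It therefore contains the ball of radius $1/(16\pi)$ in $\mathcal M$. Since $U$ is symmetric, replacing $\beta$ by its odd part does not change $\mathbb E[\beta(U)U]$. ∎

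### A.4 Proof of Proposition 2

**The preprocessor.** Let $W$ and $W'$ be independent copies of the function in Lemma 3, and let $n=C_0(r+2)$. For $v\in\mathbb R^{\operatorname{supp}W}$ and $v'\in\mathbb R^{\operatorname{supp}W'}$, extended by zero, put
$$
\Phi(v,v')=Wv+W'v',\qquad\mathcal M=\{(v,v'):\Phi(v,v')\in V\}.
$$
Given $(W,W')$, draw $U\in\mathcal M$ as in Lemma 4. Let $Z=(W,W',U)$.

We have $\mu[W+W']\in K_W+K_{W'}\subseteq12K$. So there is a function $f$, depending only on $(W,W')$, with $\|f\|_\infty\le12$ and $\mu[f]=\mu[W+W']$. Define
$$
G=\Phi(U)+(W+W'-f)+12 .
$$
Each of the three terms lies in $V$. Since $|\Phi(U)|\le W+W'$, we have $G\ge0$. Also $\mathbb EG=14-\mathbb Ef\le26$. Let $T$ be the fair preprocessor given by Lemma 1 with $M=26$.

**Restricting a classifier to the samples.** Let $h$ be a fair binary classifier, and let $a=h_1-h_2$. Then $a\in V$ and $\|a\|_\infty\le1$.

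Let $R$ be the Moore–Penrose pseudoinverse of the linear map $v'\mapsto\mu[W'v']$. It depends only on $W'$, and it returns the solution of least Euclidean norm whenever a solution exists.

We have $\mu[Wa]\in K_W\subseteq36K_{W'}$. So the equation $\mu[W'v']=\mu[Wa]$ has a solution with entries bounded by $36$. Consequently,
$$
v_a=\big(a|_{\operatorname{supp}W},\ -R\mu[Wa]\big)
$$
lies in $\mathcal M$ and satisfies $|v_a|\le37\sqrt n$. By independence and linearity,
$$
\mathbb E\,\Phi(v_a)=\mathbb E[Wa]-\mathbb E\big[W'R\mu[a]\big]=a, \tag{6}
$$
because $\mathbb EW=1$ and $\mu[a]=0$.

**Recovering the classifier.** Let $B=16\pi\cdot37\sqrt n$. For each value of $(W,W')$, Lemma 4 gives a function $\beta$, odd in $U$, with $|\beta|\le B$ and $\mathbb E[\beta U\mid W,W']=v_a$.

Since $\mathbb E[\beta\mid W,W']=0$, equation (6) gives $\mathbb E[\beta G]=a$. Let $b$ return decision $1$ with probability $(1+\beta/B)/2$. By Lemma 1,
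$$
(b\circ T)(1\mid x)=\frac12+\frac{a(x)}{52B}.
$$
This is (1) with $c'=1/(26B)$ and $\nu$ uniform. Since $B=O(\sqrt r)$, the proof is complete. ∎

### A.5 Proof of Lemma 2

The result, and the volume argument in Step 1, are due to Reis and Rothvoss (2026).

Consider $n$ vectors $v_i$. Working within their span only improves the bounds below, so assume that they span $\mathbb R^d$. Put
$$
H_i(y)=|\langle y,v_i\rangle|,\qquad H=\sum_iH_i,\qquad I_i=[-v_i,v_i],\qquad Q=\sum_iI_i .
$$
Then $H$ is the support function of $Q$. Inequalities between functions are understood pointwise. Fix an integer $t\ge1$, and let $\epsilon=t^{-2}$.

**Step 1: one-sided signings.** For $A\subseteq[n]$, let $\mathcal G$ be the set of $\sigma\in\{\pm1\}^A$ with $\sum_{i\in A}\sigma_iH_i\ge-\epsilon H$. We show that $\Pr(\mathcal G)\ge e^{-dt}$ for uniform signs.

Start from the body $\epsilon Q$, and process the indices of $A$ in turn. If $\sigma_i=1$, replace the current body $P$ by $P+I_i$. If $\sigma_i=-1$, replace it by $\{y:y+I_i\subseteq P\}$.

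The first operation lengthens each nonempty chord parallel to $v_i$ by $2|v_i|$. The second shortens it by at most $2|v_i|$. So the expected volume never decreases. The final body lies in $(1+\epsilon)Q$, and is therefore nonempty with probability at least
$$
\Big(\frac{\epsilon}{1+\epsilon}\Big)^d=(1+t^2)^{-d}\ge e^{-dt}.
$$
When the final body is nonempty, it is symmetric and convex, so its support function is nonnegative. That support function is at most $\epsilon H+\sum_{i\in A}\sigma_iH_i$. Hence $\sigma\in\mathcal G$.

**Step 2: two-sided bounds.** Let $\Delta(\sigma)$ be the Hamming distance from $\sigma$ to $\mathcal G$. McDiarmid's inequality gives
$$
e^{-dt}\le\Pr(\Delta=0)\le\exp\big(-2(\mathbb E\Delta)^2/n\big),
$$
so $\mathbb E\Delta\le\sqrt{ndt/2}$.

Choose nearest points of $\mathcal G$ to $\sigma$ and to $-\sigma$. Let $D\subseteq A$ be the set of coordinates changed in either case. Then
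$$
\Big|\sum_{i\in A}\sigma_iH_i\Big|\le\epsilon H+2\sum_{i\in D}H_i,\qquad\mathbb E|D|\le\sqrt{2ndt}. \tag{7}
$$

**Step 3: halving the support.** Suppose that $3200\,t^5d\le n$. Start with all weights equal to $1$, and run $4t^2$ rounds. In each round, draw fresh signs for all indices, and let $A$ consist of the indices that have positive weight and are not frozen. Add $\sigma_i/t$ to $w_i$ for each $i\in A$. Then permanently freeze the set $D$ from Step 2.

The weights remain nonnegative multiples of $1/t$. The sets $D$ from different rounds are disjoint, so (7) shows that every outcome satisfies
$$
\Big|\sum_iw_iH_i-H\Big|\le\frac{4t^2\epsilon+2}{t}\,H=\frac6t\,H .
$$

An index ends with positive weight only if it was frozen or its walk of $4t^2$ signs never reached $-t$. The expected number of frozen indices is at most $4t^2\sqrt{2ndt}\le n/10$. By the reflection principle, the probability that the walk never reaches $-t$ equals the probability that it ends in $(-t,t]$. This is at most
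$$
t\binom{4t^2}{2t^2}2^{-4t^2}\le\frac1{\sqrt{2\pi}}<0.4 .
$$
Hence some outcome has at most $n/2$ positive weights.

**Step 4: iteration.** While the number $n$ of positive weights exceeds $C_0d$, apply Step 3 to the reweighted vectors with $t=\lfloor(n/(3200d))^{1/5}\rfloor$. Counting backward from the last step, the values of $n$ exceed $C_0d$, $2C_0d$, $4C_0d$, and so on. For a large enough absolute constant $C_0$, the errors $6/t$ therefore sum to at most
$$
\sum_{j\ge0}12\Big(\frac{3200}{2^jC_0}\Big)^{1/5}\le\frac12 .
$$
The total distortion lies between $1/2$ and $e^{1/2}<2$. ∎

### A.6 Proof of Proposition 3

The entries of (4) are nonnegative because $|\varphi_i|\le1$. They sum to one because $\|e_i\|_1=1$ and $e_i$ has total mass zero. For each $j$,
$$
(d+1)\,Te_j=e_j+\sum_i|e_i|\sum_xe_j(x)-\sum_ie_i\sum_x\varphi_i(x)e_j(x)=0 .
$$
So $T$ annihilates $E$ and is fair.

If $h$ is fair, then $he_i=0$ for every $i$. Therefore
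$$
(h\circ T)(\cdot\mid x)=\frac1{d+1}\Big(h(\cdot\mid x)+\sum_ih|e_i|\Big),
$$
which is (1) with $c'=1/(d+1)$. ∎

### A.7 Proof of Proposition 4

Release $x$ with probability $\delta$, and a blank symbol otherwise. This preprocessor is $\delta$-fair and retains every classifier at level $\delta$.

For the second bound, add points $x_j^+$ and $x_j^-$ to $\mathcal X$ for each $j$. Extend $\mu_j$ by giving them masses $\delta$ and $-\delta$, and giving the other new points mass zero. The extended measures have total mass zero. Up to scaling, they therefore define a criterion with $r$ pairs.

Let $h$ be $\delta$-fair. The vector $h\mu_j$ has sum zero and $\ell_1$ norm at most $2\delta$. It can thus be written as $\delta(\nu_j^--\nu_j^+)$ for two distributions $\nu_j^\pm$. Setting $h(\cdot\mid x_j^\pm)=\nu_j^\pm$ makes $h$ exactly fair for the extended criterion.

Take a fair preprocessor $T$ for the extended criterion that retains all fair classifiers with $q$ decisions at level $c$. Its restriction to $\mathcal X$ retains $h$ at level $c$. For the original measures,
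$$
T\mu_j=\delta\big(T(\cdot\mid x_j^-)-T(\cdot\mid x_j^+)\big),
$$
so the restriction is $\delta$-fair. ∎

### A.8 Proof of Proposition 5

Let $R$ be the distribution in the hypothesis. Let $p_j(\cdot\mid z)$ be a version of the law of $U$ given $J=j$ and $Z=z$. For every $\tau$ and every classifier $b$, replacing the law of $Z$ given $J=j$ by $R$ gives
$$
\Pr\big(b(Z)=U+\tau_J\big)\le\delta+\frac1m\int\max_\ell\sum_jp_j(\ell-\tau_j\mid z)\,R(dz).
$$

Fix $z$, and draw $U_j\sim p_j(\cdot\mid z)$ independently. By Jensen's inequality, the integrand is at most
$$
\mathbb E\max_\ell\#\{j:U_j+\tau_j=\ell\}.
$$
When $\tau$ is uniform, the variables $U_j+\tau_j$ are independent and uniform. The average of this quantity over $\tau$ is therefore $B_{m,q}$. ∎

### A.9 Proof of Theorem 1

**Achievability.** Part (a) is Proposition 3. Part (b) follows from Propositions 2 and 4. For part (c), use Proposition 1 when $q\le r$, noting that $42\sqrt{q(q+rL)}\le60\sqrt{qrL}$. Use Proposition 3 when $q>r$. Then apply Proposition 4.

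**Impossibility with refitting.** Use the setup of Section 5 with $m=r+1$, comparing each group with the first. If $h^\tau$ is retained at level $c$, it can be predicted with accuracy at least $c+(1-c)/q$. Proposition 5 gives
$$
c+\frac{1-c}q\le\frac{B_{m,q}}m+\delta. \tag{8}
$$

For $q=2$, the maximum load is $m/2$ plus half the absolute value of a sum of $m$ uniform signs. Thus $B_{m,2}\le(m+\sqrt m)/2$, and (8) proves the upper bound in (b).

As $q\to\infty$ with $m$ fixed, $B_{m,q}\to1$. So (8) gives $\inf_qc(r,q,0)\le1/(r+1)$.

For $2\le q\le m$, the maximal form of Bernstein's inequality (Boucheron et al., 2013, Corollary 2.6) gives
$$
B_{m,q}\le\frac mq+\sqrt{\frac{2m\ln q}q}+\frac{\ln q}3 .
$$
Then (8) implies $c\le2\delta+5\ln q/\sqrt{mq}$. The function $c(r,q,\delta)$ is nonincreasing in $q$, since unused decisions can be merged into a used one. Applying the bound with $\min\{q,m\}$ decisions, and using $\ln m\le L$, proves the upper bound in (c).

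**Impossibility without refitting.** Take $q=2$ and $m=r+1$. Let a fair preprocessor map $(J,U)$ to $(J',U')$. Then $J'$ is independent of $J$, so $\Pr(J'=J)=1/m$.

When $J'\ne J$, the values $h^\tau(J',U')$ and $h^\tau(J,U)$ agree for exactly half of all $\tau$. The average accuracy is therefore at most $\frac12+\frac1{2m}$. Retention at level $c$ requires accuracy at least $(1+c)/2$, so $c\le1/(r+1)$. ∎

### A.10 Proof of Theorem 2

The outcomes are the pairs in $[m]\times\{0,1,*\}$. The outcome is independent of the uniform group $S\in\{0,1\}$. The starred outcomes share mass $\eta$ equally, and the others share mass $1-\eta$ equally. The input is $X=(S,J,U)$, generated as follows.

- If $Y=(j,u)$ with $u\in\{0,1\}$, then $(J,U)=(j,u)$ in both groups.
- If $Y=(j,*)$, then $U$ is a uniform bit. In group $0$ we set $J=j$, and in group $1$ we set $J=1$.

For $\tau\in\mathbb Z_2^m$, the function to be predicted equals $u+\tau_j$ at the outcome $(j,u)$, and $0$ at starred outcomes.

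The classifier $U+\tau_J$ is always correct on unstarred outcomes. On each starred outcome it is a uniform bit in both groups. It therefore satisfies equalized odds exactly and has accuracy $1-\eta/2$.

Now let $Z$ be the output of a preprocessor that satisfies equalized odds within $\delta$. Condition on $S=0$ and an unstarred outcome, so that $(J,U)$ is uniform. The law of $Z$ given $J=j$ then equals its law given $S=0$ and $Y=(j,*)$. This is within $\delta$ of its law given $S=1$ and $Y=(j,*)$, which does not depend on $j$.

By Proposition 5, the average accuracy on the unstarred outcomes of group $0$ is at most $\frac12+\frac1{2\sqrt m}+\delta$. By equalized odds, the accuracy of any classifier on the unstarred outcomes of group $1$ is larger by at most $\delta$. Bounding the accuracy on starred outcomes by $1$, the overall average is at most
$$
(1-\eta)\Big(\frac12+\frac1{2\sqrt m}+2\delta\Big)+\eta\ \le\ \frac12+\frac1{2\sqrt m}+2\delta+\frac\eta2 .\qquad∎
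$$
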